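\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,enumitem}
\usepackage[numbers]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\title{Decentralized Online Learning: Every Coalition Can Track Its Own Trend\\ without Knowing Whom to Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online learning, communication is known to reduce the regret caused by the stochastic component of the losses. That guarantee holds only on average over the whole network, and only if every user is honest. We ask: \emph{can every group of users benefit from its members' data when nobody knows who is in the group and everyone else may be hostile?} We show that it can, even when the convex losses vary adversarially across users and over time. Let $G$ bound the adversarial component of the gradients, let $\sigma^2$ be their total variance, and let $\nu^2\le\sigma^2$ be their largest variance in a single direction. On a complete network, one algorithm gives every set of $k$ honest users an average regret of $\widetilde O\big((G+\sigma/\sqrt k)\sqrt{T(1+M)}+\nu\sqrt T\big)$, for large $T$, against every reference sequence of path length $M$. It tolerates any number of Byzantine users. The first term is what the group would pay if it were known and isolated. The second is the price of not knowing whom to trust, and a lower bound matches both up to logarithmic factors. The algorithm extends to arbitrary networks. A version based on a convex program of polynomial size is near-optimal when the noise is high-dimensional and dominates the adversarial component.
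\end{abstract}

\section{Introduction}
In decentralized online learning, each of $n$ users faces her own stream of convex losses and talks only to her neighbors. \citet{zhao} asked whether the talking is of any use. They split each gradient into an adversarial component of size $G$ and a stochastic component of variance $\sigma^2$. A user who learns alone for $T$ rounds has regret of order $(G+\sigma)\sqrt T$. Their decentralized online gradient method (DOG) lowers the regret per user to order $(G+\sigma/\sqrt n)\sqrt T$, up to a network factor. This does not yet give any particular user a reason to join, on two counts.
\begin{itemize}[leftmargin=*]
\item ({\bf The benefit is only an average.}) The bound compares the whole network with one reference sequence. Suppose that two users on $[-1,1]$ have the losses $Gx$ and $-Gx$. DOG keeps both near $0$, so each has linear regret against her own best model. Each would do better alone.
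\item ({\bf Everyone must be trusted.}) One user who sends false models can move her neighbors' models anywhere.
\end{itemize}
A user would like to gain from the people who follow the same trend as she does, without being harmed by the others. This leads to the question: \emph{can every coalition of users do as well as if it had pooled its data in private, although the coalition is unknown and the rest of the network may lie?}

We answer this question up to logarithmic factors. The answer involves one more parameter of the same model, the largest variance $\nu^2$ of a gradient in any single direction. One can always take $\nu=\sigma$, while isotropic noise in $d$ dimensions has $\nu=\sigma/\sqrt d$. On a complete network and over a long horizon, the minimax regret per user of an unknown coalition of $k\le n/4$ users, against reference sequences of path length $M$, is
\begin{equation}\label{eq:informal}
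\widetilde\Theta\bigg(\underbrace{\Big(G+\frac{\sigma}{\sqrt k}\Big)\sqrt{T(1+M)}}_{\text{regret of a known coalition}}\;+\underbrace{\nu\sqrt T}_{\text{price of distrust}}\bigg).
\end{equation}
One algorithm attains the upper bound for all coalitions at once. It needs no honest majority, no similarity between the members' losses, no stationarity and no smoothness. The noise needs only two moments.

The main obstacle is the adversarial component. The natural approach runs exponential weights over the $\binom nk$ candidate coalitions. Averaging over a coalition shrinks the noise enough to pay for that many experts, but it does not shrink $G$. The resulting bound contains $G\sqrt{kT}$, which grows with the coalition. We instead let single users learn from pairs, pairs from quadruples, and so on. A set of size $r$ judges its supersets by its own data only, and its noise variance $\nu^2/r$ pays for the entropy of choosing $r$ more members. A quadratic regularizer at each level absorbs the adversarial component, so that it never multiplies this entropy in the leading term.

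\textbf{Notations.}
\begin{itemize}[leftmargin=*]
\item $[n]=\{1,\dots,n\}$, $(y)_+=\max\{y,0\}$, and $e_i$ is a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. $\KL$ is relative entropy.
\item $\lesssim$ and $\gtrsim$ hide absolute constants. $\widetilde O$ and $\widetilde\Theta$ also hide logarithmic factors.
\end{itemize}

\section{Related work}
\textbf{Decentralized online learning.} We work in the model of \citet{zhao}, where each user pays her own loss. For the same kind of regret, \citet{patel} show that collaboration does not help when exact gradients are fully adversarial. Another line of work charges each user's model with the losses of all users \citep{shah}. Near-optimal bounds are known there \citep{wan}, also under compression \citep{yang}. All of these results assume honest users and one reference for the whole network.

\textbf{Learning with untrusted users.} \citet{dong} study one shared model with a Byzantine minority. They prove that online gradient descent with a class of robust aggregation rules has linear regret against adversarial losses, and they obtain sublinear regret for i.i.d.\ losses. Our users hold separate models, so our bounds do not contradict theirs. Guarantees for unknown coalitions go back to \citet{ak}.

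The closest earlier work is by \citet{chris}, who bounds the regret of every set of users in prediction with expert advice. There one user acts per round and posts her feedback before the next one acts. In our model all users act at once, so their adversarial components can add up coherently. This is the obstacle described above.

In statistical learning, \citet{csv} and \citet{qv} learn from untrusted data whose genuine part comes from one fixed distribution or from nearby ones. The error in \citep{csv} is governed by a spectral norm of the gradients, an antecedent of our $\nu$. Mean estimation with unknown similar agents is studied in \citep{asadi,mfb}, and the gain in \citep{mfb} depends on an effective dimension. These works do not cover losses that change adversarially.

\textbf{Dynamic regret and tools.} Dynamic regret is due to \citet{zink}, and its optimal order for one learner is $\sqrt{T(1+M)}$ \citep{zlz}. We use specialists \citep{freund}, interleaved copies for delayed feedback \citep{wo}, Catoni's function \citep{catoni} and a grid of path lengths \citep{zlz}. Our hierarchy is inspired by online chaining \citep{gg} and by conditioning on a few variables in correlation rounding \citep{rt}. The polynomial-size rule builds on matrix entropy regularization \citep{trw,hks}, semidefinite relaxations of a hidden honest set \citep{chris2}, quantum entropy scores \citep{dhl} and fixed share \citep{hw}.

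\section{Problem formulation}
The users $[n]$ are the nodes of an undirected graph. Models lie in a compact convex set $\X\subset\mathbb R^d$ that contains $0$ and has diameter at most $D$. In round $t\in[T]$, an honest user $i$ plays $x_{i,t}\in\X$, suffers $f_{i,t}(x_{i,t};\xi_{i,t})$ and observes a subgradient $\nabla f_{i,t}(x_{i,t};\xi_{i,t})$. She then exchanges messages with her neighbors. The samples $\xi_{i,t}$ are independent. Their laws and the functions $f_{i,t}$ are fixed in advance and depend arbitrarily on $i$ and $t$. We write $F_{i,t}=\E f_{i,t}(\cdot\,;\xi_{i,t})$.

An unknown fixed set of users is \emph{Byzantine}. They know all loss functions and all samples drawn so far, including those of the current round. They may collude, drop messages and tell different things to different neighbors. A \emph{$\Delta$-coalition} is a set of honest users, any two of which are joined by a path of at most $\Delta$ edges through honest users. On a complete network, every set of honest users is a $1$-coalition. For $\Delta>1$ we assume that messages carry unforgeable signatures, so that a relay cannot alter them. For $\Delta=1$ nothing is relayed and no signatures are needed.

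The dynamic regret per user of a coalition $S$ is
\[
\R_T(S)=\sup_{u\in\mathcal L_M^T}\frac1{|S|}\,\E\sum_{i\in S}\sum_{t=1}^T\big(F_{i,t}(x_{i,t})-F_{i,t}(u_t)\big),\qquad
\mathcal L_M^T=\Big\{u\in\X^T:\sum_{t<T}\|u_{t+1}-u_t\|\le M\Big\}.
\]
Each coalition is compared with its own best reference sequence. The regret studied in \citep{zhao} is $n\R_T([n])$, with all users honest.

\section{Decentralized Online Coalition (DOC) algorithm}
We first describe the algorithm and then state upper and lower bounds on the regret.

\subsection{Algorithm description}
Each user has two roles. As a \emph{leader}, she collects reported gradients and recommends a personal model to every user. As a learner, she mixes the recommendations that she receives, with weights learned from her own gradients. Leaders never have to agree with one another.

Time is cut into $2N$ blocks of $\tau=2\Delta$ rounds, where $N=\lceil T/(2\tau)\rceil$. Losses after round $T$ are zero. Two independent copies of Algorithm~\ref{alg} play the odd and the even blocks, and each copy communicates while the other plays. Messages are labeled by author, copy, step and type. To \emph{flood} means that every user forwards the first validly signed message with each label.

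\begin{algorithm}[h]
\caption{DOC: one copy, as run by user $i$.}\label{alg}
\begin{algorithmic}[1]
\Require Coalition size $k$, radius $\Delta$, and parameters $\gamma,a_0,\dots,a_L,b,b'$.
\State Set $W_{ij}=1$ for all $j\in[n]$. Let $\phi(y)=1+y+y^2/2$.
\For{$s=1,\dots,N$}
\State {\bf Receive} $y^j_{i,s}$ from each leader $j$. Use $0$ if it is missing or outside $\X$.
\State {\bf Play} $\bar x_{i,s}=\sum_jW_{ij}y^j_{i,s}/\sum_jW_{ij}$ for one block. Let $g_{i,s}$ be the sum of its $\tau$ gradients.
\State {\bf Reweight} $W_{ij}\gets W_{ij}\,\phi(\gamma\ip{g_{i,s}}{\bar x_{i,s}-y^j_{i,s}})$ for all $j$.
\State {\bf Flood} $g_{i,s}$ for $\Delta$ rounds. Treat missing reports as $0$.
\State {\bf Update} the leader's state by \eqref{eq:update}. Flood the new recommendations for $\Delta$ rounds.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{The leader's state.} Let $L=\lfloor\log_2k\rfloor$ and $K=2^L$. A state $p$ gives each $K$-subset $B\subseteq[n]$ a probability $p_B$ and a model $y^p_B\in\X$. It defines a random chain $A_L\supset\dots\supset A_0$: draw $A_L$ from $(p_B)$, and let $A_\ell$ be a uniformly random half of $A_{\ell+1}$. We write $\E_p$ for expectation over this chain. For $|A|=2^\ell$ put
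\[
p_A=\Pr\nolimits_p(A_\ell=A),\qquad y^p_A=\E_p[\,y^p_{A_L}\mid A_\ell=A\,].
\]
The leader recommends $y^p_{\{i\}}$ to user $i$. Initially $(p_B)$ is uniform and all models are $0$. We measure the distance between states by
\begin{gather*}
\B(q,p)=\sum_{\ell=0}^L\big(a_\ell\KL_\ell+b\,\SQ_\ell\big)+b'\SQ_L,\qquad\text{where}\\
\KL_\ell=\sum_{|A|=2^\ell}q_A\log\frac{q_A}{p_A},\qquad \SQ_\ell=\sum_{|A|=2^\ell}q_A\|y^q_A-y^p_A\|^2 .
\end{gather*}

\textbf{The leader's update.} Let $p$ be the current state, let $g_1,\dots,g_n$ be the reports, and let $g_A$ be their average over $A$. For $|A|=2^\ell$ with $\ell<L$, let $\pi_A$ be the law under $p$ of $A_{\ell+1}$ given $A_\ell=A$. For $A'\supset A$ of size $2^{\ell+1}$, put $Y_{A,A'}=\ip{g_A}{y^p_A-y^p_{A'}}$. Define
\begin{equation}\label{eq:cA}
c_A=\max_\mu\Big\{\E_{A'\sim\mu}\min\{Y_{A,A'},2a_{\ell+1}\}-\frac b4\big\|y^p_A-\E_{A'\sim\mu}y^p_{A'}\big\|^2-a_{\ell+1}\KL(\mu\|\pi_A)\Big\},
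\end{equation}
where $\mu$ ranges over distributions on these supersets. The gain and the penalty of a state $q$ are
\[
r(q)=\E_q\ip{g_{A_0}}{y^p_{A_0}-y^q_{A_0}},\qquad
c(q)=\sum_{\ell<L}\E_q\big[c_{A_\ell}+(Y_{A_\ell,A_{\ell+1}}-2a_{\ell+1})_+\big]+\frac{\E_q\|g_{A_L}\|^2}{4b'}.
\]
The next state is
\begin{equation}\label{eq:update}
p^+=\arg\max_q\ \{r(q)-c(q)-\B(q,p)\}.
\end{equation}

The penalty $c_A$ uses only the current reports from $A$, so a lie is charged only to sets that contain the liar. It is small whenever $g_A$ is a short vector plus a vector that is nearly orthogonal to the differences $y^p_A-y^p_{A'}$. For an honest set these two vectors are the adversarial and the stochastic components. The leader never needs to separate them.

\subsection{Dynamic regret analysis}
\begin{Assumption}\label{ass}
There are constants $G>0$ and $0<\nu\le\sigma$ such that, for all honest $i$, all $t$ and all $x\in\X$:
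\begin{itemize}[leftmargin=*]
\item $F_{i,t}$ is convex, and $\E\nabla f_{i,t}(x;\xi_{i,t})$ is a subgradient of $F_{i,t}$ at $x$ with norm at most $G$;
\item the covariance matrix of $\nabla f_{i,t}(x;\xi_{i,t})$ has trace at most $\sigma^2$ and norm at most $\nu^2$.
\end{itemize}
\end{Assumption}
With $\nu=\sigma$ these are the assumptions on the losses in \citep{zhao}, without smoothness. Put
\[
Q=D(D+M),\qquad\lambda=\log(en/k).
\]
The parameters of a block are $\hat G=\tau G$, $\hat\sigma=\sqrt\tau\sigma$, $\hat\nu=\sqrt\tau\nu$ and $\kappa=\hat G^2+\hat\nu^2$. We choose
\begin{equation}\label{eq:par}
\gamma=\frac1D\sqrt{\frac{\lambda}{N\kappa}},\quad
a_\ell=\hat GD+\frac{\hat\nu D}{2^\ell}\sqrt{\frac N\lambda},\quad
b=\hat G\sqrt{\frac NQ},\quad
b'=\sqrt{\frac{N(\hat G^2+\hat\sigma^2/K)}{Q}}.
\end{equation}

\begin{Theorem}\label{thm:main}
Run DOC with the parameters \eqref{eq:par}. Under Assumption~\ref{ass}, whatever the Byzantine users do, every $\Delta$-coalition $S$ with $|S|\ge k$ satisfies
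\begin{equation}\label{eq:main}
\R_T(S)\lesssim\sigma\sqrt{\frac{TQ}{k}}+\log(2k)\sqrt{\lambda T\big(\Delta G^2Q+\nu^2D^2\big)}+k\lambda\Delta GD.
\end{equation}
\end{Theorem}
The last term does not depend on $T$, and the second term absorbs it once $T\ge k^2\lambda\Delta$. Neither $k$ nor $M$ has to be known, and users may follow a trend for only part of the time.

\begin{Corollary}\label{cor}
Under Assumption~\ref{ass}, a version of DOC that is not given $k$ or $M$ has the following guarantee. For every $\Delta$-coalition $S$ of any size $k$, all intervals $I_i\subseteq[T]$ and every $u\in\X^T$ of any path length $M$, the regret
\[
\frac1k\,\E\sum_{i\in S}\sum_{t\in I_i}\big(F_{i,t}(x_{i,t})-F_{i,t}(u_t)\big)
\]
obeys the bound \eqref{eq:main} with $\lambda=\log(enT)$. In particular, for every $u$ and $k$, fewer than $k$ members of any $\Delta$-coalition have an individual expected regret against $u$ above this bound.
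\end{Corollary}

The lower bound does not need any dishonest user.

\begin{Theorem}\label{thm:lower}
Let the network be complete and all users honest. Let $\X$ be the unit ball in dimension $d=\lfloor\sigma^2/\nu^2\rfloor$, so that $D=2$. Let $0\le M\le T$ and $k\le n/4$. For every algorithm there are linear losses satisfying Assumption~\ref{ass} and a set $S$ of $k$ users such that
\[
\R_T(S)\gtrsim\min\Big\{GT,\ \Big(G+\frac\sigma{\sqrt k}\Big)\sqrt{TQ}+\min\{\sigma,\nu\sqrt\lambda\}\sqrt T\Big\}.
\]
Without the last summand, the bound holds for all $k\le n$, even if $S$ is known in advance.
\end{Theorem}

\begin{itemize}[leftmargin=*]
\item ({\bf Tightness.}) Every algorithm has $\R_T(S)\le GDT$. For $\Delta=1$, $k\le n/4$ and $T\ge k^2\lambda$, the two theorems therefore match within a factor $O(\sqrt\lambda\log(2k))$. This proves \eqref{eq:informal}. They match within a constant factor whenever the first term of \eqref{eq:main} dominates.
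\item ({\bf Insight.}) Suppose that the stochastic component dominates. Up to logarithms, an unknown coalition of $k$ users learns as fast as a known coalition of
\[
\min\big\{k,\ (1+M/D)\,\sigma^2/\nu^2\big\}
\]
users. If the noise is one-dimensional and the trend is static, untrusted data are useless in the worst case. If the noise is spread over many directions, or if the trend moves a lot, they are almost as good as trusted data. Checking a recommendation involves only the noise along it, and the cost of finding one's partners does not grow with $M$.
\item ({\bf Improvement over existing guarantees.}) DOG controls one average, over an honest network. Corollary~\ref{cor} controls all coalitions and almost all individuals. On a complete network, fix any reference sequence and let $T$ be large. All but at most $\sigma^2/(G^2+\nu^2)$ honest users then have individual regret $\widetilde O((G+\nu)\sqrt{TQ})$ against it. The number of exceptions does not depend on $n$. The case $k=1$ shows that every user also keeps the guarantee of learning alone, up to logarithms.
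\end{itemize}

The state in \eqref{eq:update} has size exponential in $k$. A matrix relaxation avoids this, at the price of a factor $n/k$ in place of $\log(en/k)$.

\begin{Theorem}\label{thm:poly}
The update \eqref{eq:update} can be replaced by one convex program in $O((n+d)^2)$ variables, solved to inverse polynomial accuracy, so that the following holds under Assumption~\ref{ass}. Whatever the Byzantine users do, every $\Delta$-coalition $S$ with $|S|\ge k$ satisfies
\[
\R_T(S)\lesssim\log\big((n+d)(T+1)\big)\sqrt{\frac{TQ}{k}\Big(\sigma^2+n(\Delta G^2+\nu^2)\Big)}.
\]
\end{Theorem}
If $n(\Delta G^2+\nu^2)\le\sigma^2$, the bound is $\widetilde O(\sigma\sqrt{TQ/k})$, which is near-optimal for every $k$. It is also near-optimal for all $G,\sigma,\nu$ when $\Delta=1$, $M=O(D)$ and $k$ is a constant fraction of $n$, at most $1/4$.

\section{Conclusion}
The benefit of communication in decentralized online learning needs neither trust nor a trend shared by the whole network. On a complete network, every coalition obtains the regret that it would have in isolation plus a term $\nu\sqrt T$, and this is optimal up to logarithms. We leave open the exact logarithmic factors, the optimal dependence on $\Delta$, and the best regret attainable in polynomial time for small coalitions. Our users exchange sums of gradients, and we make no formal privacy claim.

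\newpage
\section*{Supplementary materials for theoretical analysis}
Fix one copy of DOC, and let $\Hc_s$ be the entire history before its $s$-th block. All states, weights and recommendations used in step $s$ are $\Hc_s$-measurable. We call a leader's reports \emph{regular on $S$} if, given $\Hc_s$, the vectors $g_{i,s}$ with $i\in S$ are independent, have means of norm at most $\hat G$, and have covariances with trace at most $\hat\sigma^2$ and norm at most $\hat\nu^2$. In that case $\E[g_{i,s}g_{i,s}^\top\mid\Hc_s]\preceq\kappa I$ for $i\in S$. The other reports are arbitrary and may depend on these.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
Fix $u\in\mathcal L_M^T$. By averaging over subsets, we may assume $|S|=k$. If $\Delta(D+M)>DT$, the regret is at most $GDT\le G\sqrt{\Delta TQ}$ and we are done. Otherwise $\Delta\le T$ and $\Delta M\le DT$. Then $\tau N\le3T$, and so
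\begin{equation}\label{eq:scale}
N\hat G^2\le6\Delta TG^2,\qquad N\hat\sigma^2\le3T\sigma^2,\qquad N\hat\nu^2\le3T\nu^2.
\end{equation}

Any two members of $S$ receive each other's messages on time and unaltered. During a block, an honest user plays one $\Hc_s$-measurable point and draws fresh independent samples. The reports received by every leader $j\in S$ are therefore regular on $S$.

Let $v_s$ be the value of $u_t$ in the first round of the copy's $s$-th block, with $u_t=u_T$ for $t>T$. The sequence $v$ has path length at most $M$. By convexity, $F_{i,t}(x_{i,t})-F_{i,t}(u_t)$ is at most the inner product of the mean gradient with $x_{i,t}-u_t$. Replacing $u_t$ by $v_s$ in these inner products costs each user at most $\tau GM\le2G\sqrt{\Delta TQ}$ over both copies. For each copy, it remains to bound the expectation of
\[
\frac1k\sum_{i\in S}\sum_s\ip{g_{i,s}}{\bar x_{i,s}-v_s}
=\frac1{k^2}\sum_{j\in S}\sum_{i\in S}\sum_s\ip{g_{i,s}}{y^j_{i,s}-v_s}
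+\frac1{k^2}\sum_{i\in S}\sum_{j\in S}\sum_s\ip{g_{i,s}}{\bar x_{i,s}-y^j_{i,s}}.
\]
Apply Lemma~\ref{lem:leader} to each leader $j$ in the first sum. Apply Lemma~\ref{lem:mix}, with $\J=[n]$ and $\J_0=S$, to each user $i$ in the second. Substituting \eqref{eq:scale} gives \eqref{eq:main}.
\end{proof}

\begin{Lemma}\label{lem:leader}
Use the parameters \eqref{eq:par} with any $\lambda\ge\log(en/k)$. Suppose that a leader's reports are regular on $S$, where $|S|=k$. For every fixed $v\in\mathcal L_M^N$, her recommendations $y_{i,s}$ satisfy
\[
\frac1k\,\E\sum_{i\in S}\sum_{s=1}^N\ip{g_{i,s}}{y_{i,s}-v_s}
\lesssim\hat\sigma\sqrt{\frac{NQ}k}+(L+1)\Big(\hat G\sqrt{NQ}+\hat\nu D\sqrt{N\lambda}\Big)+k\lambda\hat GD.
\]
\end{Lemma}
\begin{proof}
\emph{Step 1: for arbitrary reports and every state $q$,}
\begin{equation}\label{eq:key}
r(q)-c(q)\le\B(q,p).
\end{equation}
Under $q$, given $(A_\ell,\dots,A_L)$, the set $A_0$ is a uniformly random singleton in $A_\ell$. So $g_{A_0}$ has conditional mean $g_{A_\ell}$. Also $y^q_{A_0}=\E_q[y^q_{A_L}\mid A_0]$. Telescoping along the chain gives
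\[
r(q)=\E_q\ip{g_{A_0}}{y^p_{A_0}-y^q_{A_L}}
=\sum_{\ell<L}\E_qY_{A_\ell,A_{\ell+1}}+\E_q\ip{g_{A_L}}{y^p_{A_L}-y^q_{A_L}}.
\]
The last term is at most $\E_q\|g_{A_L}\|^2/(4b')+b'\SQ_L$.

For the $\ell$-th term, let $\mu_A$ be the law under $q$ of $A_{\ell+1}$ given $A_\ell=A$, and put $\beta_A=y^p_A-\E_{\mu_A}y^p_{A'}$. Taking $\mu=\mu_A$ in \eqref{eq:cA} yields
\[
\E_qY_{A_\ell,A_{\ell+1}}\le\E_q\big[c_{A_\ell}+(Y_{A_\ell,A_{\ell+1}}-2a_{\ell+1})_+\big]
+\frac b4\E_q\|\beta_{A_\ell}\|^2+a_{\ell+1}\E_q\KL(\mu_{A_\ell}\|\pi_{A_\ell}).
\]
The law of $A_\ell$ given $A_{\ell+1}$ is the same under $p$ and $q$. By the chain rule,
\[
\E_q\KL(\mu_{A_\ell}\|\pi_{A_\ell})=\KL_{\ell+1}-\KL_\ell\le\KL_{\ell+1}.
\]
The Markov property of the chain gives $y^q_A=\E_{\mu_A}y^q_{A'}$. Hence $\beta_A=(y^p_A-y^q_A)-\E_{\mu_A}(y^p_{A'}-y^q_{A'})$, and Jensen's inequality gives $\E_q\|\beta_{A_\ell}\|^2\le2\SQ_\ell+2\SQ_{\ell+1}$. Summing over $\ell$ proves \eqref{eq:key}.

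\emph{Step 2: telescoping over time.} Use the coordinates $(q_B,z_B)_{|B|=K}$, where $z_A=q_Ay^q_A$. The states form a compact convex set. Every $q_A$ and $z_A$ is linear in these coordinates, and so are $r$ and $c$. The function $\|z\|^2/q$ is convex, and its Bregman divergence between $(q,qy')$ and $(p,py)$ is $q\|y'-y\|^2$. Thus $\B$ is the Bregman divergence of the continuous convex function
\[
\Psi(q)=\sum_{\ell=0}^L\sum_{|A|=2^\ell}\Big(a_\ell q_A\log q_A+b\frac{\|z_A\|^2}{q_A}\Big)+b'\sum_{|B|=K}\frac{\|z_B\|^2}{q_B},
\]
where terms with $q_A=0$ are zero.

All probabilities stay positive. Indeed, suppose $p^+_B=0$ and move a fraction $\epsilon$ of the way from $p^+$ to $p$. The entropy term of $B$ raises the objective by order $\epsilon\log(1/\epsilon)$. The other terms are concave and bounded, so they lose only $O(\epsilon)$. This contradicts optimality.

So $\Psi$ is differentiable at $p^+$. First-order optimality and then \eqref{eq:key} give, for every $q$,
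\[
r(q)-c(q)-\B(q,p)\le r(p^+)-c(p^+)-\B(p^+,p)-\B(q,p^+)\le-\B(q,p^+).
\]
Write $p_s,r_s,c_s$ for the state, gain and penalty in step $s$. Let $q_s$ be uniform on the $K$-subsets of $S$, with all models equal to $v_s$. Then $r_s(q_s)=\frac1k\sum_{i\in S}\ip{g_{i,s}}{y_{i,s}-v_s}$. In $\B(q_1,p_1)$ we have $\SQ_\ell\le D^2$ and
\[
\KL_\ell=\log\binom n{2^\ell}-\log\binom k{2^\ell}\le2^\ell\log(en/k)\le 2^\ell\lambda.
\]
Replacing $q_s$ by $q_{s+1}$ leaves each $\KL_\ell$ unchanged and raises each $\SQ_\ell$ by at most $2D\|v_{s+1}-v_s\|$. Therefore, on every sample path,
\begin{equation}\label{eq:tele}
\sum_sr_s(q_s)\le\sum_sc_s(q_s)+\lambda\sum_{\ell=0}^L2^\ell a_\ell+2Q\big((L+1)b+b'\big).
\end{equation}

\emph{Step 3: honest sets pay small penalties.} The penalty $c_s(q_s)$ involves only reports from $S$. Condition on $\Hc_s$, and fix $A\subseteq S$ with $|A|=2^\ell$ and $\ell<L$. Write $a=a_{\ell+1}$ and $g_A=m+\zeta$, where $\|m\|\le\hat G$ and $\zeta$ is centered with covariance at most $2^{-\ell}\hat\nu^2I$. Put $Z_{A'}=\ip\zeta{y^p_A-y^p_{A'}}$. All models are $\Hc_s$-measurable, so
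\[
\E Z_{A'}^2\le2^{-\ell}\hat\nu^2D^2
\]
for every $A'$, including those with Byzantine members. Moreover $\E_{A'\sim\pi_A}Z_{A'}=0$.

Since $|\ip m{y^p_A-y^p_{A'}}|\le\hat GD\le a$, we have
\[
(Y_{A,A'}-2a)_+\le(Z_{A'}-a)_+\le\frac{Z_{A'}^2}{4a},\qquad
\min\{Y_{A,A'},2a\}\le\ip m{y^p_A-y^p_{A'}}+\min\{Z_{A'},3a\}.
\]
Insert the second inequality into \eqref{eq:cA}. For the part with $m$, use $\ip m\beta-\frac b4\|\beta\|^2\le\hat G^2/b$. For the rest, use the Gibbs variational formula and the inequality $e^{\min\{z,3\}}\le1+z+2z^2$, valid for all real $z$. This gives
\[
c_A\le\frac{\hat G^2}b+a\log\E_{\pi_A}e^{\min\{Z_{A'}/a,\,3\}}\le\frac{\hat G^2}b+\frac2a\,\E_{\pi_A}Z_{A'}^2.
\]
As $2^\ell a\ge\frac12\hat\nu D\sqrt{N/\lambda}$, each level contributes at most $\hat G^2/b+\frac92\hat\nu D\sqrt{\lambda/N}$ in expectation. Finally, $\E\|g_B\|^2\le\hat G^2+\hat\sigma^2/K$ for every $K$-subset $B$ of $S$. Hence
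\[
\E\sum_sc_s(q_s)\le\frac{LN\hat G^2}b+\frac92L\hat\nu D\sqrt{N\lambda}+\frac{N(\hat G^2+\hat\sigma^2/K)}{4b'}.
\]
Substitute this into \eqref{eq:tele}. We have $\lambda\sum_\ell2^\ell a_\ell\le2K\lambda\hat GD+(L+1)\hat\nu D\sqrt{N\lambda}$ and $k/2<K\le k$. The choices of $b$ and $b'$ now give the claim.
\end{proof}

\begin{Lemma}\label{lem:mix}
Suppose that an honest user mixes $\Hc_s$-measurable points $y_s^j\in\X$, $j\in\J$, as in Algorithm~\ref{alg}, with $\gamma$ from \eqref{eq:par}. If $\emptyset\ne\J_0\subseteq\J$ and $\lambda\ge\log(|\J|/|\J_0|)$, then
\[
\frac1{|\J_0|}\,\E\sum_{j\in\J_0}\sum_{s=1}^N\ip{g_s}{\bar x_s-y_s^j}\le2D\sqrt{N\lambda\kappa}.
\]
\end{Lemma}
\begin{proof}
Put $Y_s^j=\ip{g_s}{\bar x_s-y^j_s}$, and let $w_s^j$ be the normalized weights. Since $\sum_jw_s^jY_s^j=0$, the final weights satisfy
\[
\log\sum_jW_j\le\log|\J|+\frac{\gamma^2}2\sum_s\sum_jw^j_s(Y_s^j)^2.
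\]
We have $\phi(y)\phi(-y)=1+y^4/4\ge1$, so $\log\phi(y)\ge-\log\phi(-y)\ge y-y^2/2$. By concavity of the logarithm,
\[
\log\sum_jW_j\ge\log|\J_0|+\frac1{|\J_0|}\sum_{j\in\J_0}\sum_s\Big(\gamma Y_s^j-\frac{\gamma^2}2(Y_s^j)^2\Big).
\]
Since $\E[(Y_s^j)^2\mid\Hc_s]\le\kappa D^2$, the quantity in the lemma is at most $\lambda/\gamma+\gamma N\kappa D^2$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor}:}
\begin{proof}
Take $\lambda=C\log(enT)$ with a large absolute constant $C$. A \emph{virtual user} is a pair $(i,I)$, where $I$ is a possibly empty interval of steps. Its report is $g_{i,s}\mathbf 1\{s\in I\}$. Each leader runs \eqref{eq:update} on these at most $n(N^2+1)$ virtual users. She does so once for every power of two $k'\le n$ and every $M'\in\{D,2D,4D,\dots,2^{\lceil\log_2T\rceil}D\}$.

User $i$ keeps a weight for each tuple $(j,k',M',I)$. In step $s$ she averages only over the tuples with $s\in I$. Define the recommendation of every other tuple to be $\bar x_{i,s}$. Then $\bar x_{i,s}$ is still the weighted average of all recommendations, so Lemma~\ref{lem:mix} applies. There are at most $e^\lambda$ tuples.

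Given $S$, $(I_i)$ and $u$, shrink each $I_i$ to whole blocks, at a cost of at most $2\tau GD$ per user. In each copy, $I_i$ becomes an interval of steps. Choose $j\in S$, $k'\in(k/2,k]$ and $M'\in[M,2M+D]$. The reports of leader $j$ are regular on the $k$ virtual users $(i,I_i)$. Now repeat the proof of Theorem~\ref{thm:main}. Average Lemma~\ref{lem:leader} over the $k'$-subsets of these virtual users, and apply Lemma~\ref{lem:mix} with $\J_0=\{(j,k',M',I_i)\}$.

For the last claim, any $k$ members above the bound would form a $\Delta$-coalition that violates it.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
\begin{proof}
We give one random instance for each term. The largest of the three bounds implies the theorem, and in each case some realization is at least as hard as the average. The first two constructions are standard. Losses not specified below are zero. We use that, for a unit vector $\theta$ and $x\in\X$,
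\begin{equation}\label{eq:ball}
1-\ip\theta x\ge\tfrac12\|x-\theta\|^2.
\end{equation}
For the first two instances, fix $S$ and take $J=\lfloor M/2\rfloor+1\le T$ segments of $h=\lfloor T/J\rfloor$ rounds. Any sequence in $\X$ that changes only between segments lies in $\mathcal L_M^T$. Also $J\gtrsim Q$ and $Jh\ge T/2$.

\emph{The adversarial component.} Give all members of $S$ the noiseless loss $G\epsilon_t\ip{e_1}x$, with independent uniform signs $\epsilon_t$. Their expected loss is zero. By Khintchine's inequality, the best reference sequence has expected loss at most $-JG\sqrt{h/2}$. The regret is therefore $\gtrsim G\sqrt{TQ}$.

\emph{The stochastic component.} For each segment, draw $\theta$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Give the members of $S$ linear losses with gradients drawn from $\mathcal N(-\mu\theta,\nu^2I)$, where $\mu=\min\{G,\nu\sqrt{d/(4kh)}\}$. Assumption~\ref{ass} holds because $d\nu^2\le\sigma^2$.

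Flipping one coordinate of $\theta$ changes the law of all the data by relative entropy $2kh\mu^2/(d\nu^2)\le1/2$. By Pinsker's inequality, any guess of the sign of that coordinate errs with probability at least $1/4$. So every play in the segment has $\E\|x-\theta\|^2\ge1/4$. By \eqref{eq:ball} and $d\nu^2\ge\sigma^2/2$, the regret is at least
\[
Jh\mu/8\gtrsim\min\{GT,\sigma\sqrt{TQ/k}\}.
\]

\emph{The unknown coalition.} Let $\Gamma=\min\{\lfloor n/(2k)\rfloor,\lceil e^{d/8}\rceil\}\ge2$, so that $\log\Gamma\gtrsim\min\{\lambda,d\}$. By Hoeffding's inequality, an open unit ball around a point of $\{\pm d^{-1/2}\}^d$ contains at most a fraction $e^{-d/8}$ of this set. Greedy packing thus gives unit vectors $\theta_1,\dots,\theta_\Gamma$ at pairwise distance at least $1$.

Form $\Gamma$ groups with $k$ fixed members each. Assign $\Gamma k$ further users to groups independently and uniformly. Members of group $a$ receive linear losses with gradients drawn from $\mathcal N(-\mu\theta_a,\nu^2I)$, where $\mu=\min\{G,\nu\sqrt{\log\Gamma/(2T)}\}$.

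Consider a randomly assigned user. The data of all other users are independent of her group. Let $\mathbb P_a$ be the law of all data when she is in group $a$, and let $\mathbb P_0$ be the law when her gradients are centered. Then $\E_0(d\mathbb P_a/d\mathbb P_0)^2=e^{T\mu^2/\nu^2}\le\sqrt\Gamma$. By two applications of Cauchy--Schwarz, any guess $\hat a$ of her group is correct with probability
\[
\frac1\Gamma\sum_a\mathbb P_a(\hat a=a)\le\frac{\Gamma^{1/4}}\Gamma\sum_a\sqrt{\mathbb P_0(\hat a=a)}\le\Gamma^{-1/4}<0.85.
\]
So each of her plays is at distance at least $1/2$ from her own $\theta_a$ with probability at least $0.15$. By \eqref{eq:ball}, her expected regret against $\theta_a$ is $\gtrsim\mu T$.

Every fixed member has nonnegative regret against her own $\theta_a$. Hence, for some assignment, some group has average regret $\gtrsim\mu T$. This group has at least $k$ members, and we let $S$ consist of the $k$ with the largest regret. Finally, $\mu T\gtrsim\min\{GT,\min\{\sigma,\nu\sqrt\lambda\}\sqrt T\}$.
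\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:poly}:}
\begin{proof}
Rescale $\X$ so that $D=1$, and put $\chi=\log((n+d)(N+1))$. We give a leader's rule such that, in the setting of Lemma~\ref{lem:leader},
\begin{equation}\label{eq:goal}
\E R\lesssim\chi\sqrt{\frac{N(1+M)(\hat\sigma^2+n\kappa)}k},\qquad\text{where }R=\frac1k\sum_{i\in S}\sum_s\ip{g_{i,s}}{y_{i,s}-v_s}.
\end{equation}
Using \eqref{eq:goal} in place of Lemma~\ref{lem:leader} in the proof of Theorem~\ref{thm:main} gives the result, since $\lambda\le n/k$.

\emph{The rule.} A state is a positive semidefinite matrix $P$ of order $d+n$ and trace $1$. Let $\Sigma$ be its leading $d\times d$ block. Let $z_i$ be the first $d$ entries of column $d+i$, and let $\omega_i=P_{d+i,d+i}$. We restrict $P$ to the convex set
\[
\mathcal C=\{P:\ z_i\in\sqrt k\,\omega_i\X\text{ for all }i\}.
\]
The leader starts from $P_1=I/(n+d)$ and recommends $y_i=z_i/(\sqrt k\,\omega_i)$.

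The \emph{score} of a report $g_i$ is $g_i^\top\Sigma g_i$. The leader keeps the report if its score is at most $N\kappa$ and the scores of $i$'s earlier kept reports sum to at most $(2+\chi)N\kappa$. Put $\tilde g_i=g_i$ if the report is kept, and $\tilde g_i=0$ otherwise. The kept scores of any user, honest or not, sum to at most $(3+\chi)N\kappa$.

Let $V$ be the square matrix whose first $d$ columns vanish and whose column $d+i$ is $(-\tilde g_i/\sqrt k\,;\ \ip{\tilde g_i}{y_i}e_i)$. Let $\mathcal S(U,P)=\tr U(\log U-\log P)$. The update is
\[
P^+=\arg\max_{U\in\mathcal C}\Big\{\tr(VU)-\eta\tr(V^\top VU)-\frac{\mathcal S(U,P_s)}{2\eta}\Big\},\qquad
P_{s+1}=\frac{NP^++P_1}{N+1},
\]
with $\eta=\sqrt{k(1+M)/(N(\hat\sigma^2+n\kappa))}$.

\emph{Step 1: the value of the program.} Write $P=P_s$. Since $z_i=\sqrt k\,\omega_iy_i$, we have
\[
\tr(VP)=0,\qquad
\tr(V^\top PV)=\sum_i\Big(\frac{\tilde g_i^\top\Sigma\tilde g_i}k-\omega_i\ip{\tilde g_i}{y_i}^2\Big)\le\frac1k\sum_i\tilde g_i^\top\Sigma\tilde g_i.
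\]
Put $H=U^{1/2}-P^{1/2}$. Let $(\alpha_a,f_a)$ and $(\alpha'_b,f'_b)$ be the eigenpairs of $U$ and $P$. Then
\[
\mathcal S(U,P)=\sum_{a,b}\ip{f_a}{f'_b}^2\Big(\alpha_a\log\frac{\alpha_a}{\alpha'_b}-\alpha_a+\alpha'_b\Big)
\ge\sum_{a,b}\ip{f_a}{f'_b}^2\Big(\sqrt{\alpha_a}-\sqrt{\alpha'_b}\Big)^2=\|H\|_F^2.
\]
By Cauchy--Schwarz,
\[
\tr V(U-P)=\tr(HVU^{1/2})+\tr(P^{1/2}VH)\le\frac{\|H\|_F^2}{2\eta}+\eta\tr(V^\top VU)+\eta\tr(V^\top PV).
\]
So the value of the program is at most $\frac\eta k\sum_i\tilde g_i^\top\Sigma\tilde g_i$. Over all steps, these values sum to at most $\eta(3+\chi)nN\kappa/k$.

\emph{Step 2: telescoping over time.} Put $\psi_s=(v_s\,;\mathbf 1_S/\sqrt k)$ and $U_s=\frac12\big(\psi_s\psi_s^\top+(1-\|v_s\|^2)e_1e_1^\top\big)$. Then $U_s\in\mathcal C$, and
\[
2\tr(VU_s)=\frac1k\sum_{i\in S}\ip{\tilde g_i}{y_i-v_s},\qquad
2\tr(V^\top VU_s)=\Phi_s(\tilde g):=\Big\|\frac1k\sum_{i\in S}\tilde g_i\Big\|^2+\frac1k\sum_{i\in S}\ip{\tilde g_i}{y_i}^2.
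\]
As in Lemma~\ref{lem:leader}, $P^+$ is positive definite, by moving toward $P_1$. By first-order optimality, $\tr(VU_s)-\eta\tr(V^\top VU_s)$ is at most the value of the program plus $\tr U_s(\log P^+-\log P_s)/(2\eta)$.

We have $P^+\preceq(1+1/N)P_{s+1}$. Operator monotonicity of the logarithm gives $\log P^+\preceq\log P_{s+1}+I/N$. Also $-\chi I\preceq\log P_s\preceq0$, and $U_{s+1}-U_s$ has trace norm at most $3\|v_{s+1}-v_s\|$. Summation by parts gives, on every sample path,
\begin{equation}\label{eq:path}
\frac1k\sum_{i\in S}\sum_s\ip{\tilde g_{i,s}}{y_{i,s}-v_s}
\le\eta\sum_s\Phi_s(\tilde g)+\frac{2\eta(3+\chi)nN\kappa}k+\frac{1+\chi(1+3M)}\eta.
\end{equation}
The same inequalities hold if $P_{s+1}$ is computed from any point of $\mathcal C$ within $1/(N(n+d))$ of $P^+$ in spectral norm. This is the accuracy claimed in the theorem.

\emph{Step 3: honest reports are rarely discarded.} For $i\in S$, let $g'_{i,s}$ equal $g_{i,s}$ if its score is at most $N\kappa$, and $0$ otherwise. Let $R'$ be $R$ with $g'$ in place of $g$. The score has conditional mean at most $\kappa$, so $\Pr(g'_{i,s}\ne g_{i,s})\le1/N$. By Cauchy--Schwarz, $\E R\le\E R'+\sqrt{N\kappa}$.

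Let $X_{i,s}\in[0,1]$ be the score of $g'_{i,s}$ divided by $N\kappa$. Its conditional mean is at most $1/N$, so
\[
\E\exp\Big(\sum_sX_{i,s}\Big)\le\Big(1+\frac{e-1}N\Big)^N\le e^2.
\]
By Markov's inequality and a union bound, with probability at least $1-ne^{-\chi}\ge1-1/N$ every $i\in S$ has $\sum_sX_{i,s}\le2+\chi$. On this event $\tilde g=g'$ on $S$, so $R'$ obeys \eqref{eq:path} with $\Phi_s(g')$ on the right. Since $\E R'^2\le N^2\kappa$, the complementary event contributes at most $\sqrt{N\kappa}$ to $\E R'$.

Given $\Hc_s$, the vectors $g'_{i,s}$ with $i\in S$ are independent. They satisfy $\E g'g'^\top\preceq\kappa I$, hence $\|\E g'\|^2\le\kappa$, and $\E\|g'\|^2\le\hat G^2+\hat\sigma^2$. So $\E\Phi_s(g')\le3\kappa+\hat\sigma^2/k$. Altogether,
\[
\E R\le\eta N\Big(3\kappa+\frac{\hat\sigma^2+2(3+\chi)n\kappa}k\Big)+\frac{1+\chi(1+3M)}\eta+2\sqrt{N\kappa}.
\]
The choice of $\eta$ gives \eqref{eq:goal}.
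\end{proof}

\end{document}
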